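# Causal Approximation to Nonlinear Operators by Neural Networks and Its Application to Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The operator networks of Chen and Chen approximate the whole output of a dynamical system, but their output at one time generally depends on the input at later times. We determine when the approximating network can itself be exactly causal. The main results are: (1) Causal networks with a continuous activation function are universal if and only if some nonzero linear combination of its translates and dilates vanishes on an interval; (2) If input channel $a$ needs a time $r(a,z)$ to affect the place $z$, the exact additional condition is $r(a,z)=p(a)+q(z)$ with $q$ concave, and a second hidden layer in the trunk removes it; (3) Under these conditions, causality turns the rate $N^{-\alpha}$ into $N^{1/2-\alpha}$ for $\alpha>1/2$ and into $(\log N)^{-\alpha}$ for $\alpha\le 1/2$, and both are sharp; (4) If $r$ is not of the form $p(a)+q(z)$, no rate survives, at any depth.

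**Key words:** Neural networks, operator approximation, causality, domain of dependence, support theorems, Kolmogorov width.

## 1 Introduction

Approximation of continuous functions by networks with one hidden layer is well understood. In 1989, Cybenko [1] proved density for continuous sigmoidal activations. In 1993, Leshno, Lin, Pinkus and Schocken [2] showed that a continuous activation gives density exactly when it is not a polynomial. In 1995, Chen and Chen [3] passed from functions to operators. They proved that a continuous operator on a compact set of continuous functions is a uniform limit of sums

$$H(u)(y)=\sum_{k=1}^N b_k(u)\,\tau_k(y), \tag{1}$$

where $b_k$ is a network fed with finitely many values of $u$, and $\tau_k$ is a neuron in the variable $y$. Lu et al. [4] developed (1) into DeepONet and named the two factors *branch* and *trunk*.

The application proposed in [3] is the identification of dynamical systems. Each branch is evaluated once, and the output is then available at all times. However, a dynamical system is causal, whereas in (1) a sensor read late generally affects the early output. Such a model cannot be run in real time.

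The remedies known to us change the architecture. Liu, Nath and Cai [5] and Zhou, Zhang and Liu [6] mask or shift the input according to the output time, so the branches must be evaluated anew at every time. Galimberti, Kratsios and Livieri [7] prove universality for a different causal model in discrete time. For *linear* maps, causal sums of the form (1) are classical. Erdos [8] proved their strong density in nest algebras, and Aspeel et al. [9] identified the number of terms with the number of messages sent from sensors to actuators.

These works leave three questions about the original networks. (1) For which activation functions are the causal networks (1) dense among causal operators? (2) Which finer constraints, such as a finite speed of propagation, can they obey exactly? (3) How many additional terms does causality cost? We answer the first two by necessary and sufficient conditions, and the third by sharp rates.

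The closest result to question (1) that we know is by Kratsios and Zamanlooy [10], who observed that analytic networks cannot reproduce the support of a target function. We show that the exact dividing line is a linear dependence property, and that it is not determined by smoothness.

For question (3), Krieg et al. [11] recover a class of functions from $2N$ samples with uniform error $O(\sqrt N)$ times its Kolmogorov width; see also [12]. Their reconstruction at a point may use later samples. The online selection of Woodruff and Yasuda [13] respects order, with additional logarithmic factors. Our upper bounds are causal and have no such factors, and our lower bounds hold for all causal networks.

Section 2 fixes the notation. Section 3 characterizes the activation functions, and Section 4 the admissible domains of dependence. Section 5 treats rates of convergence, and Section 6 applies the results to differential equations and waves.

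## 2 Notations and Definitions

Throughout, $g:\mathbf R\to\mathbf R$ is continuous. We use the following notations.

- $\Sigma_d$: the linear span of the functions $g(\omega\cdot y+\zeta)$ on $\mathbf R^d$.
- $\Sigma_d^{(2)}$: the linear span of the functions $g(\sigma(y)+\zeta)$ with $\sigma\in\Sigma_d$.
- $C_F(K)$: the continuous functions on $K$ that vanish on $F$, with the uniform norm.
- $A$: a nonempty compact subset of a Banach space, whose points are the input channels.
- $\Omega$: a compact convex set with nonempty interior in $\mathbf R^n$. For $n=0$ it is a point.
- $K_1=[0,1]\times A$, with points $x=(s,a)$, and $K_2=[0,1]\times\Omega$, with points $y=(t,z)$.

**Definition 1.** We call $g$ a *switching function* if some member of $\Sigma_1$ vanishes on a nondegenerate interval without vanishing identically. □

**Definition 2.** A *branch* with sensors $x_1,\dots,x_m\in K_1$ is a finite sum

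$$b(u)=\sum_i c_i\,g\Big(\sum_{j=1}^m\xi_{ij}u(x_j)+\theta_i\Big).$$

A *network of rank at most $N$* is an operator (1) in which the $b_k$ are branches and $\tau_k\in\Sigma_{n+1}$. If instead $\tau_k\in\Sigma^{(2)}_{n+1}$, we speak of a *two-layer trunk*. □

Expanding the $\tau_k$ shows that the networks of finite rank are exactly those of [3, Theorem 5].

**Definition 3.** A *travel time* is a continuous function $r:A\times\Omega\to[0,1)$. It is *separable* if $r(a,z)=p(a)+q(z)$. The *domain of dependence* of $y=(t,z)$ is

$$D(y)=\{(s,a)\in K_1:\ s\le (t-r(a,z))_+\}.$$

An operator $G$ is *$r$-causal* if $G(u)(y)=G(v)(y)$ whenever $u=v$ on $D(y)$. □

Ordinary causality is the case $r=0$. The initial values $u(0,\cdot)$ are regarded as known everywhere, which is immaterial for inputs that start from rest.

**Definition 4.** An *$r$-system* is a continuous $r$-causal operator $G:V\to C(K_2)$ on a compact set $V\subseteq C(K_1)$. It is *linear* if it is the restriction of a bounded linear $r$-causal operator on $C(K_1)$. A network is called $r$-causal if it is so on all of $C(K_1)$. Errors are measured by

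$$\|G-H\|=\sup_{u\in V,\ y\in K_2}|G(u)(y)-H(u)(y)|. \qquad □$$

For $x=(s,a)$, put

$$F(x)=\{y\in K_2:\ t\le s+r(a,z)\}\quad\text{if } s>0,\qquad F(x)=\emptyset\quad\text{if } s=0 .$$

If $y\notin F(x)$, then $x\in D(y)$. Consequently,

$$b(u)\tau(y)\text{ is } r\text{-causal if }\tau=0\text{ on }F(x)\text{ for every sensor }x\text{ of }b. \tag{2}$$

We use two known results, both valid when $g$ is not a polynomial.

**(A)** [2] $\Sigma_d$ is dense in $C(K)$ for every compact $K\subset\mathbf R^d$.

**(B)** [3, Theorem 4] Let $K$ be a compact subset of a Banach space. Every continuous functional on a compact subset of $C(K)$ is a uniform limit of branches with sensors in $K$.

## 3 Characteristics of Causal Activation Functions

By (2), we need trunks that vanish exactly on prescribed sets.

**Theorem 1.** *The following are equivalent.*

1. *$g$ is a switching function.*
2. *For every $d$, every compact $K\subset\mathbf R^d$ and every compact convex $F\subseteq K$, the members of $\Sigma_d$ vanishing on $F$ are dense in $C_F(K)$.*
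3. *For some $d$, a nonzero member of $\Sigma_d$ vanishes on a nonempty open set.* □

**Theorem 2.** *If $g$ is a switching function, then for every compact $K\subset\mathbf R^d$ and every closed $F\subseteq K$, the members of $\Sigma^{(2)}_d$ vanishing on $F$ are dense in $C_F(K)$.* □

**Remark 1.** Suppose that $g$ is a polynomial of degree less than $k$ on an interval, but is not a polynomial on $\mathbf R$. Its $k$-th differences with small steps vanish on a subinterval, and they cannot all vanish identically. Hence ReLU, its powers, leaky ReLU and ELU are switching functions. So is the $C^\infty$ function equal to $e^{-1/t}$ for $t>0$ and to $0$ otherwise. The softsign $g(t)=t/(1+|t|)$ is also switching, since $2g(2t+1)-g(t)-1$ vanishes for $t\ge0$ but not at $t=-1/2$.

**Remark 2.** No real analytic function is switching. This excludes the logistic function, tanh, softplus and GELU.

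A corner is not sufficient either. Let $g(t)=e^{t^2+|t|}$, and suppose that $c_0+\sum c_ig(\ell_i(t))=0$ on an interval, with $\ell_i$ affine and nonconstant. Shrinking the interval and using evenness, we may take the $\ell_i$ distinct and positive there. The exponents $(\ell_i+\frac12)^2-\frac14$ are nonconstant, and so are their differences. Analytic continuation and comparison of growth at infinity show that all the coefficients vanish.

**Proof of Theorem 1.** Statement 2 gives statement 3 on approximating $t_+$ with $K=[-1,1]$ and $F=[-1,0]$. Statement 3 gives statement 1 on restricting to a line that joins the open set to a point where the function is nonzero.

Assume statement 1. Then $g$ is not a polynomial, so (A) covers $F=\emptyset$. Let $F\ne\emptyset$, and let $K$ lie in the ball $|y|\le R$. Take a function as in Definition 1 and a finite endpoint of a maximal nondegenerate interval on which it vanishes. An affine change of variable gives $h\in\Sigma_1$ that vanishes on $[-2R,0]$ but on no interval $[0,\eta]$ with $\eta>0$.

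Let $\mu$ be a signed measure on $K$ that annihilates all members of $\Sigma_d$ vanishing on $F$. By the Hahn–Banach theorem, it suffices to prove $\operatorname{supp}\mu\subseteq F$.

Fix a unit vector $\omega$. Let $\nu$ be the image of $\mu$ under $y\mapsto\omega\cdot y$, and let $c(\omega)=\max_{y\in F}\omega\cdot y$. For $c(\omega)\le s\le R$, the function $h(\omega\cdot y-s)$ vanishes on $F$. Hence

$$\int h(t-s)\,d\nu(t)=0,\qquad c(\omega)\le s\le R. \tag{3}$$

Put $k(t)=h(-t)$ on $[-2R,0]$ and $k=0$ elsewhere. The integral in (3) equals $(k*\nu)(s)$, and this convolution also vanishes for $s>R$.

Titchmarsh's theorem [15, Theorem 4.3.3] states that the convex hulls of the supports of compactly supported distributions add under convolution. Since $\max\operatorname{supp}k=0$, we obtain

$$\operatorname{supp}\nu\subseteq(-\infty,c(\omega)]. \tag{4}$$

For $d=1$, taking $\omega=\pm1$ finishes the proof.

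For $d\ge2$, we use Helgason's support theorem [16, Chapter I, §2]: a smooth compactly supported function whose integral vanishes on every hyperplane missing a compact convex set is supported in that set. Convolve $\mu$ with a smooth approximate identity supported in $|y|\le\eta$. By (4), the result has zero integral on the hyperplane $\omega\cdot y=s$ whenever $s>c(\omega)+\eta$. Every hyperplane missing the closed $\eta$-neighborhood of $F$ has this form. The convolution is therefore supported in that neighborhood. Letting $\eta\to0$ gives $\operatorname{supp}\mu\subseteq F$. □

**Proof of Theorem 2.** By splitting into positive and negative parts, it suffices to treat $0\le f\in C_F(K)$. Choose $\sigma\in\Sigma_d$ with $|\sigma-f|<\epsilon$ on $K$. By Theorem 1, some $h\in\Sigma_1$ vanishes on $[-\epsilon,\epsilon]$ and is within $\epsilon$ of $(t-\epsilon)_+$ on $[-\epsilon,\|f\|+\epsilon]$. Then $h\circ\sigma\in\Sigma_d^{(2)}$ vanishes on $F$ and is within $3\epsilon$ of $f$. □

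Convexity cannot be omitted from Theorem 1. This follows from a standard differentiation argument for ridge functions (see [17]).

**Lemma 1.** *For any continuous $g$, a member of $\Sigma_d$ that vanishes on a connected open set $O$ vanishes on its convex hull.* □

**Proof.** Write the function as $\sum_{i=1}^m f_i(\omega_i\cdot y)$, with nonzero, pairwise nonparallel $\omega_i$. Fix $i$. For each $j\ne i$, differentiate in a direction orthogonal to $\omega_j$ but not to $\omega_i$. This gives $f_i^{(m-1)}=0$, in the sense of distributions, on the interval $\omega_i\cdot O$. Thus $f_i$ is a polynomial on that interval, which is also the image of $\operatorname{conv}O$. The sum is therefore a polynomial on $\operatorname{conv}O$. It vanishes on $O$, so it is zero. □

## 4 Approximation to Causal Operators

The main results of this section are the following.

**Theorem 3.** *Every $r$-system is a uniform limit of $r$-causal networks if and only if $g$ is a switching function and $r(a,z)=p(a)+q(z)$ with $q$ concave.* □

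**Theorem 4.** *Every linear $r$-system is a uniform limit of $r$-causal networks if and only if $g$ is a switching function and $r(a,\cdot)$ is concave for every $a$.* □

**Theorem 5.** *If $g$ is a switching function and $r$ is any travel time, then every $r$-system is a uniform limit of $r$-causal networks with two-layer trunks.* □

We begin with inputs whose arrival is known exactly. Put

$$\Delta(a,a')=\max_{z\in\Omega}|r(a,z)-r(a',z)|.$$

For $x=(\theta,a)$ with $\theta>0$, define

$$w_x(s,a')=(s-\theta-\Delta(a,a'))_+,\qquad f_x(y)=(t-\theta-r(a,z))_+ .$$

Define also the delay operator

$$G_a(u)(y)=u\big((t-r(a,z))_+,\,a\big).$$

It is bounded, linear and $r$-causal, and $G_a(w_x)=f_x$. The zero set of $f_x$ is $F(x)$.

**Lemma 2.** *The input $w_x$ vanishes on $D(y)$ if and only if $y\in F(x)$.* □

**Proof.** If $y\in F(x)$ and $(s,a')\in D(y)$, then $s\le(t-r(a',z))_+\le\theta+\Delta(a,a')$, so $w_x(s,a')=0$. If $y\notin F(x)$, then $w_x$ is positive at the point $(t-r(a,z),a)\in D(y)$. □

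For an $r$-system $G$, write $\phi_y(u)=G(u)(y)$. By compactness of $V\times K_2$, the map $y\mapsto\phi_y$ is continuous into $C(V)$.

**Lemma 3.** *Suppose that $g$ is not a polynomial. For every $y$, the functional $\phi_y$ is a uniform limit of branches whose sensors $x$ all satisfy $y\notin F(x)$.* □

**Proof.** Restriction to $D(y)$ maps $V$ continuously onto a compact subset of $C(D(y))$, so it is a quotient map. By causality, $\phi_y$ factors through it, and the factor is continuous. By (B), $\phi_y$ is approximated by branches with sensors in $D(y)$.

Move each sensor with $s>0$ to a slightly earlier time. Then $y\notin F(x)$ for every sensor. The branch changes arbitrarily little, because $V$ is bounded and equicontinuous and $g$ is continuous. □

**Proof of Theorem 5 and of sufficiency in Theorem 3.** Fix $\epsilon>0$. For each $y$, take a branch $b_y$ from Lemma 3 with $\|\phi_y-b_y\|<\epsilon$. Let $F_y$ be the union of the sets $F(x)$ over its sensors. Then

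$$O_y=\{y'\in K_2\setminus F_y:\ \|\phi_{y'}-b_y\|<\epsilon\}$$

is an open neighborhood of $y$. Choose a finite subcover $O_{y_k}$ and a subordinate partition of unity $\psi_k$. We have

$$\Big\|G-\sum_k b_{y_k}\psi_k\Big\|\le\epsilon,\qquad \psi_k\in C_{F_{y_k}}(K_2).$$

By Theorem 2, each $\psi_k$ can be replaced by an arbitrarily close two-layer trunk vanishing on $F_{y_k}$. The result is $r$-causal by (2).

If $r=p+q$ with $q$ concave, the sets $F(x)$ are convex and totally ordered by inclusion. Each $F_{y_k}$ is then convex, and Theorem 1 supplies trunks in $\Sigma_{n+1}$. □

**Proof of sufficiency in Theorem 4.** Fix $\eta>0$. For $x=(s,a)$, put $x^*=((s-\eta)_+,a)$ and

$$U_x=\{(s',a')\in K_1:\ |s'-s|+\Delta(a,a')+\|a-a'\|<\eta\}.$$

Take a partition of unity $T_k$ subordinate to a finite subcover $U_{x_k}$. By equicontinuity, $\sum_k u(x_k^*)T_k\to u$ uniformly for $u\in V$ as $\eta\to0$. Hence $\sum_k u(x_k^*)\,G(T_k)$ approximates $G(u)$ uniformly.

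If $x_k^*$ has positive time, then $w_{x_k^*}>0$ on $U_{x_k}$. By Lemma 2, $T_k$ vanishes on $D(y)$ for every $y\in F(x_k^*)$. Thus $G(T_k)$ vanishes on $F(x_k^*)$. This is also true when $x_k^*$ has time zero, since the set is then empty.

Each $F(x_k^*)$ is convex, so Theorem 1 approximates $G(T_k)$ by a trunk vanishing there. By (A), $u(x_k^*)$ is approximated by a branch with the single sensor $x_k^*$. Now apply (2). □

**Proof of necessity in Theorems 3 and 4.** We first record a consequence of Lemma 1. Let $\varphi$ be positive and continuous on $\Omega$, and let $F=\{y\in K_2:t\le\varphi(z)\}$. The set $\{0<t<\min(1,\varphi(z)),\ z\in\operatorname{int}\Omega\}$ is open, connected and dense in $F$. Therefore

$$\sigma\in\Sigma_{n+1},\quad \sigma=0\text{ on }F\quad\Longrightarrow\quad\sigma=0\text{ on }\operatorname{conv}F. \tag{5}$$

Suppose that every linear $r$-system can be approximated. Fix $a$, and let $x=(\theta,a)$ with $0<\theta<1-\max r$. Take $G=G_a$ and $V=\{\pm w_x\}$. If $H$ is an $r$-causal network within $\epsilon$ of $G$, then

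$$\sigma=\tfrac12\big(H(w_x)-H(-w_x)\big)\in\Sigma_{n+1}$$

is within $\epsilon$ of $f_x$. By Lemma 2, it vanishes on $F(x)$.

For small $\epsilon$ we have $\sigma\ne0$, so $g$ is switching by Theorem 1. Applying (5) and letting $\epsilon\to0$, we see that $f_x$ vanishes on $\operatorname{conv}F(x)$. Hence $F(x)$ is convex, and $r(a,\cdot)$ is concave. This completes Theorem 4.

Now suppose that every $r$-system can be approximated. It remains to show that $r(a,\cdot)-r(a',\cdot)$ is constant for all $a,a'$.

Otherwise, some such difference is nonconstant on a segment in $\Omega$. Both functions are concave, hence locally Lipschitz inside the segment. So at some interior point $z_0$ of the segment, both are differentiable along it and their derivatives differ. Choose $t_0\in(\max r,1)$, and put

$$x=(t_0-r(a,z_0),\,a),\qquad x'=(t_0-r(a',z_0),\,a').$$

Then $F=F(x)\cup F(x')$ has the form considered in (5). Here $\varphi$ is the maximum of two functions that equal $t_0$ at $z_0$ and have different derivatives there. For a small vector $v\neq 0$ along the segment, we have $\varphi(z_0\pm v)<1$ and

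$$t_1:=\tfrac12\big(\varphi(z_0+v)+\varphi(z_0-v)\big)>t_0 .$$

Thus $y_1=(t_1,z_0)$ lies in $\operatorname{conv}F$ but not in $F$.

Take $G(u)=G_a(u)\,G_{a'}(u)$ on $V=\{0,w_x,w_{x'},w_x+w_{x'}\}$. For an $r$-causal network $H$, consider

$$H(w_x+w_{x'})-H(w_x)-H(w_{x'})+H(0).$$

By Lemma 2, this vanishes on both $F(x)$ and $F(x')$. By (5), it vanishes at $y_1$. The same expression for $G$ equals

$$f_xf_{x'}+G_a(w_{x'})G_{a'}(w_x)\ \ge\ f_xf_{x'}.$$

Hence $\|G-H\|\ge f_x(y_1)f_{x'}(y_1)/4>0$ for every such $H$, a contradiction. □

**Remark 3.** For analytic $g$, trunks of any depth are analytic. The function $\sigma$ above is then zero, so depth cannot remove the obstruction caused by the activation.

## 5 Rates of Causal Approximation

In this section $g$ is a switching function. Let $E_N(G)$ be the infimum of $\|G-H\|$ over networks of rank at most $N$. Let $E_N^c(G)$ be the infimum over the $r$-causal ones. For $N\ge2$, put

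$$\beta_\alpha(N)=\begin{cases}N^{1/2-\alpha},&\alpha>1/2,\\ (\log N)^{-\alpha},&0<\alpha\le1/2.\end{cases}$$

**Theorem 6.** *Let $r=p+q$ with $q$ concave, and let $\alpha>0$.*

1. *Every $r$-system with $E_N(G)=O(N^{-\alpha})$ satisfies $E^c_N(G)=O(\beta_\alpha(N))$.*
2. *Some linear $r$-system with $E_N(G)=O(N^{-\alpha})$ satisfies $E_N^c(G)\ge c\,\beta_\alpha(N)$ for all $N\geq2$, where $c>0$.* □

**Theorem 7.** *Suppose that $r$ is not separable, and let $\delta_N\to0$ be positive numbers. There is an $r$-system with $E_1(G)=0$ such that, for every $N$,*

$$\|G-H\|\ge\delta_N$$

*whenever $H$ is an $r$-causal operator on $C(K_1)$ whose range lies in a space of dimension $N$.* □

**Remark 4.** With two-layer trunks, Theorem 6 holds for every separable $r$: use Theorem 2 in place of Theorem 1 below. Theorem 7 applies to branches and trunks of any depth. Thus separability decides whether any rate survives.

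**Remark 5.** The rank counts branch–trunk pairs. We do not bound the number of neurons or sensors inside a pair.

We need three lemmas.

**Lemma 4.** *$E_N(G)$ equals the Kolmogorov width*

$$d_N(G(V))=\inf_{\dim Y\le N}\ \sup_{u\in V}\operatorname{dist}(G(u),Y),\qquad Y\subseteq C(K_2).\qquad □$$

**Proof.** Clearly $E_N\ge d_N$. Suppose that every $G(u)$ has distance less than $\epsilon$ from $Y$. An element of $Y$ that achieves this for one input also does so for nearby inputs. A partition of unity on $V$ therefore gives a continuous map $V\to Y$ within $\epsilon$ of $G$. Approximate a basis of $Y$ by (A), and the coordinates of this map by (B). □

**Lemma 5.** *Let $H$ be $r$-causal, with range in a space of dimension $N$. Let inputs $u_i^\pm$ and points $y_i$, $1\le i\le N+1$, satisfy $u_i^+=u_i^-$ on $D(y_j)$ whenever $j<i$. Then $H(u_i^+)(y_i)=H(u_i^-)(y_i)$ for some $i$.* □

**Proof.** The matrix with entries $H(u_i^+)(y_j)-H(u_i^-)(y_j)$ is triangular and has rank at most $N$. So it has a zero on its diagonal. □

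When $r=p+q$, we normalize $\min p=0$, so that $0\le q<1$. Put $\rho(y)=(t-q(z))_+$. Then $F(s,a)=\{\rho\le s+p(a)\}$ for $s>0$.

**Lemma 6.** *Let $r$ be as in Theorem 6, and let $0<\delta<E^c_{M-1}(G)$. There are points $y_1,\dots,y_M\in K_2$ such that, in $C(V)$,*

$$\operatorname{dist}\big(\phi_{y_i},\ \operatorname{span}\{\phi_{y_j}:j<i\}\big)\ge\delta,\qquad i=1,\dots,M. \tag{6}$$

□

**Proof.** Given $y_1,\dots,y_k$, let $S_k$ be the span of the corresponding functionals, with $S_0=\{0\}$. Put

$$Z_k=\{y:\operatorname{dist}(\phi_y,S_k)\ge\delta\}.$$

If this compact set is nonempty, choose $y_{k+1}$ to minimize $\rho$ on it. The sets $Z_k$ decrease, so the numbers $\rho_j=\rho(y_j)$ are nondecreasing.

Suppose that $Z_m=\emptyset$ for some $m<M$. Put $F_j=\{\rho\le\rho_j\}$ if $\rho_j>0$, and $F_j=\emptyset$ otherwise. These sets are compact, convex and increasing.

Given $y$, the indices $j\le m$ with $y\notin F_j$ form an initial segment $1,\dots,k$. We claim that $\operatorname{dist}(\phi_y,S_k)\le\delta$. This is clear if $k=m$. Otherwise $\rho_{k+1}>0$ and $\rho(y)\le\rho_{k+1}$. By decreasing $t$ if necessary, we see that $y$ is a limit of points with $\rho<\rho_{k+1}$. None of those points lies in $Z_k$, which proves the claim.

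Fix $\eta>0$. By the claim, $y$ has a neighborhood missing $F_1,\dots,F_k$ on which a single element of $S_k$ is within $\delta+\eta$ of every $\phi_{y'}$. Glue these elements by a partition of unity, and collect the coefficients of each $\phi_{y_j}$. This gives

$$\Big\|G-\sum_{j=1}^m\phi_{y_j}\psi_j\Big\|\le\delta+\eta,\qquad\psi_j\in C_{F_j}(K_2).$$

Approximate $\psi_j$ by Theorem 1 and $\phi_{y_j}$ by Lemma 3. A sensor $x$ with $y_j\notin F(x)$ satisfies $F(x)\subseteq F_j$, so the resulting network is $r$-causal by (2). Hence $E_m^c(G)\le\delta$, a contradiction. The selection therefore lasts at least $M$ steps. □

**Proof of Theorem 6, part 1.** Let $E_N(G)\le C_0(N+1)^{-\alpha}$ for all $N\ge0$. Take $0<\delta<E^c_{M-1}(G)$ and points satisfying (6).

*Case $\alpha>1/2$.* We use a determinant argument of the kind found in [14]. By the Hahn–Banach theorem, there are functionals $\ell_i$ of norm one on $C(V)$ such that the matrix $T=(\ell_i(\phi_{y_j}))$ is triangular, with diagonal entries at least $\delta$.

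For a network (1), the matrix with entries $\sum_k\ell_i(b_k)\tau_k(y_j)$ has rank at most $N$. It differs from $T$ by at most $\|G-H\|$ in each entry. By the Eckart–Young theorem, the singular values $\sigma_1\ge\dots\ge\sigma_M$ of $T$ satisfy

$$\sum_{i>N}\sigma_i^2\le M^2E_N(G)^2 .$$

For a given $i$, take $N=\lfloor i/2\rfloor$. Both $i-N$ and $N+1$ are at least $i/2$, so $\sigma_i\le C_0M(2/i)^{\alpha+1/2}$. Since $M!\ge(M/e)^M$,

$$\delta\le|\det T|^{1/M}\le C_0(2e)^{\alpha+1/2}M^{1/2-\alpha}.$$

The same bound follows for $E^c_{M-1}(G)$.

*Case $\alpha\le1/2$.* For a bounded linear operator $S$ between Banach spaces, let $a_k(S)$ be its distance from the operators of rank less than $k$. Let $\varepsilon_k(S)$ be the infimum of the radii for which $2^{k-1}$ balls cover the image of the unit ball. Carl's inequality [18] states that

$$\sup_k k^\alpha\varepsilon_k(S)\le C_\alpha\sup_k k^\alpha a_k(S).$$

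Let $S:\ell_1^M\to C(V)$ send the $j$-th unit vector to $\phi_{y_j}$. Replacing $G$ by a network shows that $a_k(S)\le E_{k-1}(G)\le C_0k^{-\alpha}$.

Take $M=2^{k-1}+1$. By (6), the $M$ functionals are $\delta$-separated, so $\delta\le2\varepsilon_k(S)$. Thus $E^c_{2^{k-1}}(G)\le2C_\alpha C_0k^{-\alpha}$. Monotonicity in the rank completes the proof. □

**Proof of Theorem 6, part 2.** We use the classical fact that nearly orthogonal vectors approximate diagonal matrices in low rank. Du et al. [19] used it for exponential lower bounds in reinforcement learning.

Choose $a_0$ with $p(a_0)=0$, and let $G=G_{a_0}$, so that $G(u)(y)=u(\rho(y),a_0)$. Take $0=s_0<s_1<\cdots<\max\rho$. Let $\Lambda_j$ be the tent function of height one on $[s_{j-1},s_j]$. Given $h_j\downarrow0$, put

$$u_j(s,a)=h_j\Lambda_j(s),\qquad V=\{0\}\cup\{\pm u_j:j\ge1\}.$$

This set is compact. Choose $y_j$ with $\rho(y_j)=(s_{j-1}+s_j)/2$. Then $u_i=0$ on $D(y_j)$ for $j<i$, while $G(\pm u_i)(y_i)=\pm h_i$. Lemma 5 gives

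$$E_N^c(G)\ge h_{N+1}. \tag{7}$$

Let $B$ be a finitely supported matrix of rank at most $N$. Applying Lemma 4 to the span of the functions $\sum_jB_{ij}\,\Lambda_j\circ\rho$, we get

$$E_N(G)\le\sup_{i,j}\big|\big(\operatorname{diag}(h_1,h_2,\dots)-B\big)_{ij}\big|. \tag{8}$$

*Case $\alpha\le1/2$.* Take $h_j=(\log(j+1))^{-\alpha}$. Fix $N\geq1$, and put $\kappa_i=6\log(i+1)/N$. Choose unit vectors $v_1,v_2,\ldots\in\{\pm N^{-1/2}\}^N$ successively, so that

$$|v_i\cdot v_j|\le\sqrt{\kappa_i}\qquad(i<j).$$

This is possible, because Hoeffding's inequality bounds the probability that a random $v_j$ fails by $\sum_{i\ge1}2(i+1)^{-3}<1$.

Put $B_{ij}=\sqrt{h_ih_j}\,v_i\cdot v_j$ for $i,j\le e^N$, and $B_{ij}=0$ otherwise. This matrix is symmetric, has rank at most $N$, and satisfies $B_{jj}=h_j$ for $j\le e^N$. For $i<j$,

$$|B_{ij}|\le h_i\min(1,\sqrt{\kappa_i})\le h_i\kappa_i^\alpha=(6/N)^\alpha.$$

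Also $h_j\le N^{-\alpha}$ for $j>e^N$. By (8), $E_N(G)\le(6/N)^\alpha$.

*Case $\alpha>1/2$.* Take $h_j=j^{1/2-\alpha}$, and fix an integer $k$ with $k(\alpha-\frac12)\ge2\alpha$. Let $P\ge k$ be prime. As in [20], consider the graphs of the polynomials of degree less than $k$ over the field with $P$ elements. Their normalized indicator functions are $P^k$ unit vectors $v_j\in\mathbf R^{P^2}$. Distinct graphs meet in fewer than $k$ points, so $|v_i\cdot v_j|\le k/P$ for $i\neq j$.

Put $B_{jj}=h_j$ for $j\le P^2$, and $B_{ij}=\sqrt{h_ih_j}\,v_i\cdot v_j$ for $P^2<i,j\le P^k$. Let all other entries be zero. The rank is at most $2P^2$, and the right side of (8) is at most

$$\max\big(h_{P^2}\,k/P,\ h_{P^k}\big)\le kP^{-2\alpha}.$$

Bertrand's postulate gives $E_N(G)=O(N^{-\alpha})$.

In both cases, (7) is the required lower bound. □

**Proof of Theorem 7.** We send one sign through two channels, timed so that when one message is late the other is early.

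Choose $a,a'$ for which $r(a,\cdot)-r(a',\cdot)$ is nonconstant. Put

$$X(y)=t-r(a,z),\qquad Y(y)=t-r(a',z).$$

We first show that the range of $(X,Y)$ contains a square in the open positive quadrant. Since $\Omega$ is connected, there is a point $z_0$ such that $X-Y$, a function of $z$ alone, is nonconstant on every neighborhood of $z_0$. Fix $t_0\in(\max r,1)$. Choose a convex neighborhood $\Omega'$ of $z_0$ in $\Omega$, and an interval $I$ about $t_0-r(a,z_0)$, so small that

$$\xi+r(a,z)\in(\max r,1)\qquad\text{for all }\xi\in I,\ z\in\Omega'.$$

On $\Omega'$, the difference $X-Y$ fills a nondegenerate interval $J$. Every pair with $X\in I$ and $X-Y\in J$ is therefore attained, and both its coordinates lie in $(0,1)$. This parallelogram contains a square $[X_0,X_0+\gamma]\times[Y_0,Y_0+\gamma]$ with $\gamma>0$.

Put $c=X_0+Y_0+\gamma$ and

$$v_\theta=w_{(\theta,a)}+w_{(c-\theta,a')},\qquad V=\{\pm v_\theta:\ X_0\le\theta\le X_0+\gamma\}.$$

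Each $v_\theta$ is nonnegative and nonzero, so $V$ consists of two disjoint compact halves. Take a continuous function $\lambda$ that vanishes on $(-\infty,0]$ and satisfies $\lambda(\gamma/(N+1))=\delta_N$ for all $N$. Define

$$G(\pm v_\theta)(y)=\pm\lambda\big(X(y)+Y(y)-c\big).$$

This operator is continuous. If its value at $y$ is nonzero, then for every $\theta$ either $X(y)>\theta$ or $Y(y)>c-\theta$. By Lemma 2, no $v_\theta$ then vanishes on $D(y)$, so the restriction of the input to $D(y)$ determines its sign. Thus $G$ is an $r$-system. Lemma 4 gives $E_1(G)=0$.

Now fix $N$, and put $\theta_i=X_0+(i-1)\gamma/(N+1)$. For $1\le i\le N+1$, choose $y_i$ with

$$X(y_i)=\theta_{i+1},\qquad Y(y_i)=c-\theta_i,$$

and let $u_i=w_{(\theta_i,a)}$. By Lemma 2, $u_i=0$ on $D(y_j)$ for $j<i$, and $u_i=v_{\theta_i}$ on $D(y_i)$.

Apply Lemma 5 to the inputs $\pm u_i$. Since $H$ is causal on all of $C(K_1)$, we obtain $H(v_{\theta_i})(y_i)=H(-v_{\theta_i})(y_i)$ for some $i$. The corresponding values of $G$ are $\delta_N$ and $-\delta_N$. Hence $\|G-H\|\ge\delta_N$. □

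## 6 Application to Dynamical Systems

Let $g$ be a switching function.

**Differential equations.** The loss in Theorem 6 already occurs for a scalar equation. Let $A$ and $\Omega$ be points, and let $r=0$. Let $G(u)=v$ solve

$$v'=f(v)+u,\qquad v(0)=0,$$

where $f$ is Lipschitz and $f(0)=0$. Let $V$ consist of the absolutely continuous $u$ with $u(0)=0$ and $\|u'\|_{L^2}\le1$. Then

$$E_N(G)=O(N^{-2}),\qquad E_N^c(G)\asymp N^{-3/2}. \tag{9}$$

Indeed, Gronwall's inequality and the equation show that $G(V)$ is bounded in the Sobolev space $W_2^2[0,1]$. By Kashin's theorem [21], the unit ball of that space has Kolmogorov widths $O(N^{-2})$ in $C[0,1]$. Lemma 4 and Theorem 6 give both upper bounds.

For the lower bound, put $M=N+1$, and take $\varphi\in C_c^\infty(0,1)$ with $\varphi(\frac12)=1$. Let

$$v_i(t)=cM^{-3/2}\varphi(Mt-i+1),\qquad u_i^\pm=\pm v_i'-f(\pm v_i),\qquad 1\le i\le M.$$

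For a small $c>0$ independent of $M$, these inputs lie in $V$. They vanish up to time $(i-1)/M$ and produce the outputs $\pm v_i$. Lemma 5, with $y_i=(i-\frac12)/M$, gives $E_N^c(G)\ge cM^{-3/2}$.

**Waves.** Let signals travel at a speed $c$ large enough that $r<1$.

1. For one signal applied on the whole boundary of $\Omega$, the travel time $\operatorname{dist}(z,\partial\Omega)/c$ is concave. Every such system is approximated by networks that obey the speed limit exactly.

2. For a source at the center of the unit ball, $r=|z|/c$ is not concave. If two inputs agree up to a time $s>0$, then by (5) the outputs of any $r$-causal network agree everywhere up to time $s+1/c$. The network cannot respond, even at the source, until the wave has reached the boundary. This holds for every continuous activation.

3. For a string driven at both ends, $\Omega=[0,1]$, $A=\{0,1\}$ and $r=|a-z|/c$. Each $r(a,\cdot)$ is affine, but $r$ is not separable. All linear systems can be approximated causally, whereas the product of the two traveling waves cannot.

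By Theorem 5, a two-layer trunk restores universality in the last two cases.

**Identification.** For ReLU, we may take $h=g$ in the proof of Theorem 1. Under the conditions of Theorem 3, it is then enough to use the networks

$$\sum_{k,i}c_i^k\,g\Big(\sum_j\xi_{ij}^ku(x_j)+\theta_i^k\Big)\,g(\omega_k\cdot y+\zeta_k)$$

in which $\xi^k_{ij}=0$ unless $\omega_k\cdot y+\zeta_k\le0$ on $F(x_j)$. For fixed sensors and trunk neurons, this is a fixed mask on the branch weights. The remaining parameters can be fitted by least squares as in [3], and the model is causal at every stage of training.

## 7 Conclusion

We have determined the continuous activation functions and the travel times for which the operator networks of Chen and Chen can be both universal and exactly causal. The activation must be a switching function, and the travel time must be separable and concave in space. A second hidden layer in the trunk removes the geometric restriction, but no depth helps an analytic activation. For separable travel times, causality costs half an order of convergence in the worst case when the order exceeds one half, and leaves only a logarithmic rate otherwise. For all other travel times, even an operator of rank one can have arbitrarily slow causal approximation.
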